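# Autobidder's Dilemma with User Costs: The Exact Limit of Slice-by-Slice Mechanisms, and How Spend Tiers Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price auctions are fully efficient when each autobidder has one bid multiplier, and can lose efficiency when it has one multiplier per slice of the market. We ask whether a different auction design removes this dilemma. We consider private values, welfare net of user costs, and autobidders that use pure strategies and meet their return-on-spend constraint for each realization of values.

Our main result covers all mechanisms that run each slice separately and never sell below cost. Even when the value distribution is known, their optimal worst-case efficiency is exactly the welfare share of the largest slice. With $s$ equal slices it is $1/s$, and first-price auctions on a single slice attain it.

We then show that rounding each bidder's total spend to a geometric grid breaks this barrier, provided allocations may be fractional. A truthful pay-your-bid mechanism obtains $1/2$ of the optimal welfare with one bidder and no prior, and $1/3$ with any number of independent bidders and a known prior, for every slicing.

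## 1 Introduction

An autobidder maximizes an advertiser's value subject to a return-on-spend (RoS) constraint [Aggarwal et al., 2019, Balseiro et al., 2021]. If it must scale all values by one multiplier, first-price auctions achieve optimal welfare [Deng et al., 2021]. It can do better for its advertiser by using different multipliers on different slices of the market. Simulations by Deng et al. [2024b] show that welfare falls as the slices become finer. Deng et al. [2024a] call this the *autobidder's dilemma*, and explain it through a price of anarchy bound for first-price auctions that weakens as slices are subdivided.

A platform cannot always prevent autobidders from improving, but it can change its auctions. It could choose a format for each slice, randomize, sell bundles, or tune reserve prices to data. How much of the lost efficiency can such changes recover?

We study this question for the objective measured in those simulations: advertisers' value minus the user cost of the ads shown. The analysis of Deng et al. [2024a] has no costs, and costs make the dilemma far more severe. Consider one bidder with values $(2,2)$ in two first-price auctions whose costs, and reserve prices, are $(1,3)$. With one multiplier it wins only the first auction, and the welfare is $1$. With two multipliers it bids $(1,3)$ and doubles its value, and the welfare is $0$. The surplus earned on one slice is spent at a loss on the other.

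### 1.1 Our Results

Call a mechanism *separable* if each slice decides its allocation and payments from its own bids, lets bidders opt out, and charges at least the cost of what it sells. Within a slice the rules are arbitrary. The slices may be designed jointly, with knowledge of the value distribution.

- *The optimal guarantee of separable mechanisms is the share of the largest slice* (Theorem 1). This holds for every vector of shares. The impossibility needs only one bidder and applies to the best equilibrium. Thus there are markets where moving from one multiplier to $s$ multipliers reduces welfare from the optimum to essentially a $1/s$ fraction, however the slices are then redesigned separably.

- *Spend tiers remove both the dependence on $s$ and the incentive to bid non-uniformly* (Theorem 2). We give a pay-your-bid mechanism with fractional allocations in which bidding true values is a dominant strategy. It obtains $1/2$ of the optimal welfare for one bidder without a prior. For independent bidders it obtains $1/3$, given one expectation per auction.

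- *Rounding also repairs first-price auctions without a prior* (Theorem 3). Suppose autobidders can bid separately on infinitesimal impressions. If spend is throttled down to an even or an odd power of two, according to one public coin, then pure equilibria achieve at least $1/24$ of the optimal welfare in expectation.

The positive results require the RoS constraint to hold for each realization of values and announced coins. They do not cover autobidders that average the constraint over these, or over their own random bids. We do not claim that their constants are optimal.

### 1.2 Further Related Work

Without costs, first-price auctions guarantee half of the optimal welfare under non-uniform bidding [Liaw et al., 2023, Deng et al., 2022]. Costs are therefore essential to Theorem 1.

The closest work with costs is by Deng et al. [2023]. They show that VCG has no positive guarantee, and recover $1/2$ and $1/4$ using cost multipliers computed from the bidders' actual values. Their mechanisms are separable. By Theorem 1, no such constant is possible if only the distribution of values is known.

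Aggarwal et al. [2023] study channels that set reserve prices selfishly under complete information, and in one setting find a loss equal to the number of channels. Our slices cooperate, and the loss comes from private values. Balseiro et al. [2021] design optimal mechanisms when the RoS constraint is imposed ex ante. Lu et al. [2023] design truthful mechanisms for value maximizers without costs. Badanidiyuru [2026] studies refinements of prediction models rather than of bidding strategies.

We borrow several tools. Widely separated scales are used in the revenue gaps of Hart and Nisan [2019]. Randomly shifted geometric grids appear in the consensus estimates of Goldberg and Hartline [2003]. Our passage from one bidder to many follows the posted-price analysis of Feldman et al. [2015] and the random sampling of Goldberg et al. [2001].

## 2 Preliminaries

**The multi-auction model with user costs.** There are $n$ bidders and $m$ auctions. Bidder $i$ has a private value $v_{i,j}\ge0$ and a public user cost $c_{i,j}\ge0$ in auction $j$. Its *margin* there is $g_{i,j}=v_{i,j}-c_{i,j}$. The profile $v$ is drawn from a finitely supported distribution. The auctions are partitioned into slices $S_1,\dots,S_s$. A *market* consists of the distribution, the costs and the slices.

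Writing $z^+=\max\{z,0\}$, let
$$\mathsf{opt}_j=\mathbb E\big[\max_i g_{i,j}^+\big],\qquad \mathsf{OPT}=\sum_j\mathsf{opt}_j,\qquad \mathsf{share}_k=\frac{\sum_{j\in S_k}\mathsf{opt}_j}{\mathsf{OPT}}.$$
We assume $\mathsf{OPT}>0$.

**Mechanisms.** A mechanism maps bids to payments $p_i$ and allocations $x_{i,j}\ge0$ with $\sum_i x_{i,j}\le1$. It may depend on the market, but not on the realized values. Its welfare is $\mathbb E[\sum_{i,j}g_{i,j}x_{i,j}]$, and its profit is $\mathbb E[\sum_i(p_i-c_i\cdot x_i)]$.

Coins tossed after bidding are averaged into $x$ and $p$. A mechanism may also announce coins before bidding. In that case all conditions below apply to each outcome of those coins.

**Autobidders and equilibria.** Bidder $i$ chooses a multiplier $\theta_{i,k}\ge0$ for each slice, and bids $b_{i,j}=\theta_{i,k}v_{i,j}$ for $j\in S_k$. It maximizes $v_i\cdot x_i$ subject to the RoS constraint $v_i\cdot x_i\ge p_i$. A *uniform* autobidder must use the same multiplier on all slices. An *equilibrium* specifies, for each $v$ in the support, multipliers that are mutual best responses. Unlike Deng et al. [2024a], we place no restriction on underbidding. The RoS constraints imply that profit is at most welfare.

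A mechanism is *truthful* if, for all bids of the others, bidding $v_i$ satisfies the RoS constraint and gives at least as much value as any $b_i\in\mathbb R_+^m$ that satisfies it. In a truthful mechanism, finer slices are worthless to a bidder.

## 3 The Exact Limit of Slice-by-Slice Mechanisms

### 3.1 Separable Mechanisms

**Definition 1** (Separable mechanism). A mechanism is separable if $p_i=\sum_k p_i^k$, where for each slice $k$:

1. the allocation on $S_k$ and the payments $p_i^k$ depend only on the bids on $S_k$;
2. a bidder who bids zero throughout $S_k$ receives nothing and pays nothing there;
3. $p_i^k\ge\sum_{j\in S_k}c_{i,j}x_{i,j}$ for every bidder $i$.

The basic example is the first-price auction. Among the positive bids whose *score* $b_{i,j}-c_{i,j}$ is nonnegative, the highest score wins and pays its bid. Ties are broken in a fixed order. We record a known fact [Deng et al., 2021] in the form we need.

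**Proposition 1.** *With uniform autobidders, setting all multipliers to $1$ is an equilibrium of first-price auctions, and every equilibrium has optimal welfare.*

*Proof.* A bidder pays $\theta_i$ times its value, so it can win only with $\theta_i\le1$. Raising $\theta_i$ only adds wins, so $\theta_i=1$ is always a best response.

In an equilibrium, each winning score lies between $0$ and the winner's margin. Suppose $g_{i,j}$ exceeds the margin realized in auction $j$, taken to be $0$ if $j$ is unsold. Then $i$ can switch to $\theta_i=1$, keep its wins and add $j$. This is a contradiction. $\square$

### 3.2 Efficiency of Separable Mechanisms

**Theorem 1** (Optimal efficiency of separable mechanisms). *Fix positive numbers $w_1,\dots,w_s$ that sum to $1$.*

*(a) Every market with slice shares $w$ has a separable mechanism that admits an equilibrium, and whose equilibria all have welfare $(\max_k w_k)\,\mathsf{OPT}$.*

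*(b) For every $\delta>0$, there is a single-bidder market with slice shares $w$ in which every equilibrium of every separable mechanism has welfare at most $(\max_k w_k+\delta)\,\mathsf{OPT}$.*

For (a), close all slices but the largest and apply Proposition 1. Part (b) is proved in Appendix A.

The idea is that a slice cannot tell a bidder who values it slightly above cost from one who values it below cost and has surplus to spend. We construct a market where this has an exact consequence. If slice $l$ offers enough to realize a fraction $a_l$ of its own welfare, then it destroys at least a fraction $a_l$ of the remaining surplus of bidders who earn their surplus on earlier slices. Up to a vanishing error, efficiency is then at most
$$\sum_k w_k\,a_k\prod_{l>k}(1-a_l)\le\max_k w_k\cdot\Big(1-\prod_l(1-a_l)\Big)\le\max_k w_k. \tag{1}$$

**The dilemma does not depend on the auction format.** The optimal guarantee weakly decreases whenever a slice is subdivided, and it tends to $0$ as all slices become small. By Proposition 1, the markets in (b) are fully efficient under uniform bidding. The same bounds hold for profit, since profit equals welfare in (a) when all multipliers are $1$.

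**Coordinating the rules is not enough.** Deng et al. [2024a] suggest that channels should coordinate. Theorem 1 already lets them choose all their rules jointly. To improve the guarantee, they must give up one of the conditions in Definition 1.

**The bound is a worst-case statement.** The hard markets use a very wide range of sizes and margins, and the proof assumes exact best responses. The theorem does not say that every refinement hurts in every market.

## 4 Linking Slices through Spend Tiers

A value maximizer keeps buying until its surplus is gone. If its total spend must lie on a coarse grid, it will usually have to stop earlier.

### 4.1 A Truthful Pay-Your-Bid Mechanism

Let $\rho\approx4.92$ be the solution greater than $1$ of $\ln\rho=2(1-1/\rho)$.

**Definition 2** (Tiered offer). Fix prices $r\in\mathbb R_+^m$ and a supply $z\in[0,1]^m$. Draw $u$ uniformly from $[0,1)$ and announce the *tiers* $\{0\}\cup\{\rho^{t+u}:t\in\mathbb Z\}$. Given a bid vector $b$, let
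$$V_b(C)=\max\{b\cdot x:\ 0\le x\le z,\ r\cdot x\le C\}.$$
Take the largest tier $C$ with $V_b(C)\ge C$. Allocate a maximizer $x$ for $V_b(C)$, and charge $b\cdot x$.

The function $V_b$ is nonnegative, concave, continuous and bounded. Hence $\{C\ge0:V_b(C)\ge C\}$ is an interval $[0,C_0]$, and the largest tier in it exists.

**Proposition 2.** *A tiered offer is truthful for every $u$. Under truthful bidding,*
$$\mathbb E_u[(v-r)\cdot x]\ge\frac12\sum_j z_j(v_j-r_j)^+ .$$

*Proof.* A truthful bidder receives value $V_v(C)$ and pays the same amount. Suppose another bid leads to tier $C'$ and allocation $x'$. Its payment is at least $C'$, and $r\cdot x'\le C'$. If it satisfies the RoS constraint, then $V_v(C')\ge v\cdot x'\ge C'$. So $C'\le C$, and $v\cdot x'\le V_v(C)$. This proves truthfulness.

Let $\Gamma(C)=V_v(C)-C$, so that $(v-r)\cdot x\ge\Gamma(C)$. The function $\Gamma$ is concave and nonnegative on $[0,C_0]$. Its maximum is $\Gamma^*=\sum_jz_j(v_j-r_j)^+$, attained at $yC_0$ for some $y\in[0,1]$. If $C_0=0$ we are done.

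Otherwise $X=C/C_0$ has density $1/(\xi\ln\rho)$ at $\xi\in(1/\rho,1]$, and $\mathbb E[X]=1/2$. By concavity, $\Gamma(C)\ge\Gamma^*h(X)$, where $h(\xi)=\xi/y$ for $\xi\le y$ and $h(\xi)=(1-\xi)/(1-y)$ for $\xi>y$. It remains to show $\mathbb E[h(X)]\ge1/2$.

- If $y=1$, then $h(X)=X$.
- If $y\le1/(\rho-1)$, then $h(X)\ge1-X$. Indeed, for $X\le y$ we have $X/y\ge1-1/\rho\ge1-X$.
- Otherwise $\rho y\ge1+y$. Using $\ln(1/y)\ge2(1-y)/(1+y)$,
$$\ln\rho\cdot\mathbb E[h(X)]=\frac{\ln(1/y)}{1-y}-\frac1{\rho y}\ge1-\frac1\rho+(1-y)\Big(\frac1{1+y}-\frac1{\rho y}\Big)\ge\frac{\ln\rho}2.\qquad\square$$

**Theorem 2** (Efficiency of spend tiers). *In each setting below there is a truthful mechanism with fractional allocations whose profit under truthful bidding equals its welfare, and is at least:*

*(a) $\mathsf{OPT}/2$, with one bidder and no knowledge of the distribution;*

*(b) $\mathsf{OPT}/3$, when $v_1,\dots,v_n$ are independent and the numbers $\mathsf{opt}_j$ are known;*

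*(c) $\frac1{12}\sum_j\mathbb E[g_{(2),j}^+]$, with $n\ge2$ and no knowledge of the distribution, where $g_{(2),j}$ is the second highest margin in auction $j$.*

*Proof.* Part (a) is Proposition 2 with $r=c_1$ and full supply.

For (b) and (c), fix a set $B$ of buyers and surcharges $\pi_j\ge0$ that do not depend on their bids. Process the buyers in a fixed order. Give buyer $i$ a tiered offer on the remaining supply, with prices $c_{i,j}+\pi_j$ and an independent shift. No buyer affects its own offer, so the mechanism is truthful. Truthful bidders pay their value, so profit equals welfare.

Let $\bar z_j$ be the expected supply of $j$ left at the end. Suppose the buyers' values are independent. Then the supply offered to $i$ is independent of $i$'s values and shift, and its expectation is at least $\bar z$. Welfare is the total surcharge on the allocated supply plus the buyers' value in excess of the prices. By Proposition 2, it is at least
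$$\sum_j\Big((1-\bar z_j)\pi_j+\frac{\bar z_j}2\sum_{i\in B}\mathbb E(g_{i,j}-\pi_j)^+\Big)\ge\sum_j\min\Big\{\pi_j,\ \frac12\sum_{i\in B}\mathbb E(g_{i,j}-\pi_j)^+\Big\}.$$

For (b), take $B=[n]$ and $\pi_j=\mathsf{opt}_j/3$. The inner sum is at least $\mathsf{opt}_j-\pi_j=2\pi_j$, so each minimum equals $\mathsf{opt}_j/3$.

For (c), fix $v$. Exclude each bidder from $B$ independently with probability $1/2$. Excluded bidders receive and pay nothing. Let $\pi_j$ be one third of their highest score in $j$, or $0$ if none is positive. With probability $1/4$, the bidder with the highest margin in $j$ is a buyer and the runner-up is excluded. The minimum then equals $g_{(2),j}^+/3$, and it is always nonnegative. $\square$

**Linking slices is worth a factor of order $s$.** On the markets of Theorem 1(b) with equal shares, separable mechanisms obtain about $\mathsf{OPT}/s$. A tiered offer obtains $\mathsf{OPT}/2$ without knowing the distribution.

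### 4.2 First-Price Auctions with One Coin

We leave open whether a truthful mechanism can obtain a constant fraction of $\mathsf{OPT}$ with many bidders and no prior. In equilibrium, this is possible for fully sophisticated autobidders.

Regard each auction as a unit interval of identical impressions. A *fully sophisticated* autobidder submits any bounded measurable bid function on the impressions. It may flag a measurable set of its bids. Ties favor flagged bids and then lower indices. Flags are used only to ensure that equilibria exist.

**Definition 3** (Throttled first-price auction). Announce a fair coin $e\in\{0,1\}$. Let $\lfloor P\rfloor_e$ be the largest element of $\{0\}\cup\{2^{2t+e}:t\in\mathbb Z\}$ that is at most $P$. Run a first-price auction on every impression. If bidder $i$'s winning bids total $P_i>0$, multiply its allocation and payment by $\lfloor P_i\rfloor_e/P_i$.

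**Theorem 3** (Efficiency of throttling). *Suppose autobidders are fully sophisticated. For all values and costs, and any choice of a pure equilibrium for each $e$, the throttled first-price auction has expected welfare at least $\mathsf{OPT}/24$. Pure equilibria exist whenever $n\ge2$.*

The proof, in Appendix B, builds deviations in each of the two equilibria from the allocation of the other.

## A Proof of Theorem 1(b)

The case $s=1$ is trivial, so let $s\ge2$. Let $N$ be a large integer and $\eta=1/N$. All $O(\cdot)$ and $o(1)$ terms refer to $N\to\infty$ with $s$ fixed, and are uniform over mechanisms and equilibria.

**Auctions.** Define
$$T=N^3,\qquad \Lambda=N(1+\eta)^T,\qquad Q_{k,t}=\Lambda^k(1+\eta)^t\ \ (t\in\mathbb Z),\qquad \bar Q=Q_{s,T},\qquad L=\lceil\bar Q\rceil.$$
For $t,t'\in[T]$ we have
$$N^2\le Q_{k,t}\le\eta\,Q_{k+1,t'}. \tag{2}$$
Slice $k$ consists of auctions $(k,1),\dots,(k,T)$. Their *sizes* are $d_{k,1}=Q_{k,1}$ and $d_{k,t}=Q_{k,t}-Q_{k,t-1}$ for $t>1$.

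List the triples $(k,t,r)\in[s]\times[T]\times\{0,\dots,L\}$ by decreasing $k$, then increasing $t$, then increasing $r$. Assign positive numbers $\varepsilon_{k,t,r}$ that grow by a factor $N\bar Q$ at each step of the list and end at $\eta/\bar Q$. Thus
$$\varepsilon'\bar Q\le\eta\,\varepsilon\quad\text{whenever }\varepsilon'\text{ precedes }\varepsilon. \tag{3}$$
Auction $(k,t)$ has cost $(1+\varepsilon_{k,t,0})d_{k,t}$.

**Values.** A *type* is a tuple $(k,t,r,u)$ with $k\in[s]$, $t\in[T]$, $r\in[L]$ and $u=(u_l)_{l>k}\in[T]^{s-k}$. Write $\varepsilon=\varepsilon_{k,t,r}$ and $G=\varepsilon Q_{k,t}\le\eta$. The type's value per unit of size on slice $l$ is
$$\tau_l=\begin{cases}0,&l<k,\\ 1+\varepsilon,&l=k,\\ 1-G/Q_{l,u_l},&l>k.\end{cases}$$
Only auctions $(k,1),\dots,(k,t)$ have positive margin. By (3), the type's optimal welfare $G^*$ lies in $[(1-\eta)G,G]$.

Give the type probability proportional to $w_k/(G^*T^{s-k})$. Then $\mathsf{share}_k=w_k$. Let $W\ge0$ denote a type's equilibrium welfare under a separable mechanism. The ratio of expected welfare to $\mathsf{OPT}$ is
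$$\sum_kw_k\,\mathbb E_{t,r,u}[W/G^*]\le\frac1{1-\eta}\sum_kw_k\,\mathbb E_{t,r,u}[W/G], \tag{4}$$
where $t$, $r$ and the $u_l$ are independent and uniform.

**Menus.** Fix a separable mechanism and an outcome of any announced coins. All types with $\tau_l>0$ can submit the same bids on slice $l$, namely the nonnegative multiples of its size vector. Each such bid yields a *volume* $q=\sum_td_{l,t}x_{(l,t)}\le Q_{l,T}$ and a payment $q+\mu$. Let $M_l$ be the set of resulting *options* $(q,\mu)$. By Definition 1, $(0,0)\in M_l$, and every option satisfies
$$\mu\ge0,\qquad \mu\ge\varepsilon_{l,t+1,0}\,(q-Q_{l,t})\quad\text{for }1\le t<T. \tag{5}$$

Type $(k,t,r,u)$ chooses $(q_l,\mu_l)\in M_l$ for $l\ge k$ to maximize $\sum_{l\ge k}\tau_lq_l$. Put $y_l=q_l/Q_{l,u_l}$ for $l>k$. The RoS constraint reads
$$\sum_{l>k}\Big(y_l+\frac{\mu_l}G\Big)\le\frac{\varepsilon q_k-\mu_k}G. \tag{6}$$

For $0\le r\le L$, define
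$$\beta_{k,t,r}=\sup\{q:(q,\mu)\in M_k,\ \mu\le\varepsilon_{k,t,r}\,q\}/Q_{k,t}.$$
This is nondecreasing in $r$. By (3) and (5), every option in this supremum has $q-Q_{k,t}\le\eta q$, which is immediate when $t=T$. Hence $\beta_{k,t,r}\le1/(1-\eta)\le2$.

Write $\beta=\beta_{k,t,r}$. Constraint (6) forces $\mu_k\le\varepsilon q_k$, so its right side is at most $q_k/Q_{k,t}\le\beta$. Since cost is at least volume,
$$W/G\le\beta-\sum_{l>k}y_l. \tag{7}$$

For a set $A\subseteq\mathbb R_+$ containing $0$, let $f_A(z)=\sup\{q\in A:q\le z\}$, with $f_A(z)=0$ for $z<0$. Define its *density* on slice $l$ as
$$a_l(A)=\frac1T\sum_{t\in[T]}\frac{f_A(Q_{l,t})}{Q_{l,t}}\in[0,1].$$
The first lemma says that, on average, volumes from $A$ can absorb the same fraction of any budget.

**Lemma 1.** *Uniformly over $A$ and $z\le3$,*
$$\frac1T\sum_{t\in[T]}\frac{f_A(zQ_{l,t})}{Q_{l,t}}=a_l(A)\,z^++O(\eta).$$

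*Proof.* For $z\le\eta$, both the left side and $a_l(A)z^+$ lie in $[0,\eta]$.

For $z=(1+\eta)^i$ with $i\in\mathbb Z$, the left side is $z$ times the average of $f_A(Q_{l,t})/Q_{l,t}$ over $i<t\le i+T$. These ratios lie in $[0,1]$, so their average is within $|i|/T$ of $a_l(A)$.

Every $z\in(\eta,3]$ lies between two consecutive such powers with $|i|=O(N\log N)=O(\eta T)$. The claim follows because $f_A$ is nondecreasing. $\square$

A slice might try to absorb the bidder's surplus harmlessly, by charging much more for slightly more volume. The next lemma shows that this can work for only a few types. Fix $k$, and call $(t,r)$ *good* if:

- **(G1)** $\beta_{k,t,r}-\beta_{k,t,r-1}\le\eta$;
- **(G2)** for each $l>k$ and each $(q,\mu)\in M_l$ with $\mu\le2G$, some $(q',\mu')\in M_l$ has $|q'-q|<1$ and $\mu'\le2\eta G$.

**Lemma 2.** *All but an $O(\eta)$ fraction of the pairs $(t,r)$ are good.*

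*Proof.* For each $t$, (G1) fails for at most $2N$ of the $L\ge N^2$ values of $r$.

Let $I_l(z)=\{\lfloor q\rfloor:(q,\mu)\in M_l,\ \mu\le z\}$. This set grows with $z$ and has at most $\bar Q+1$ elements. If (G2) fails on slice $l$, then $I_l(2\eta G)\ne I_l(2G)$. By (3), the intervals $(2\eta G,2G]$ of different pairs are disjoint. So (G2) fails for at most $s(\bar Q+1)$ of the $TL$ pairs. $\square$

Now fix a good pair, and a best response for each $u$. For $l>k$, let
$$A_l=\{q:(q,\mu)\in M_l,\ \mu\le2\eta G\},\qquad \varphi_l(z)=\frac{f_{A_l}(zQ_{l,u_l})}{Q_{l,u_l}}.$$
The set $A_l$ does not depend on $u$, so the random functions $\varphi_l$ are independent. For $k\le l\le s$, let $R_l=\beta-\sum_{l'>l}y_{l'}$. By (6), $R_l\in[0,2]$.

We show that the bidder spends its surplus almost greedily, starting from the last slice.

**Lemma 3.** *Let $\kappa=7s\eta$. For every $u$ and every $l>k$,*
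$$\varphi_l(R_l-\kappa)-\kappa\le y_l\le\varphi_l(R_l+\kappa)+\kappa.$$

*Proof.* By (6), each option chosen on a slice after $k$ has $\mu_l\le2G$. So (G2) gives it a *replacement* with volume $q_l'\in A_l$ and $|q_l'-q_l|<1$. By (2), $q_l'/Q_{l,u_l}$ is within $\eta$ of $y_l$. Since $y_l\le R_l$, we get $\varphi_l(R_l+\eta)\ge y_l-\eta$. This gives the upper bound.

For the lower bound, (G1) provides an option $(q^\circ,\mu^\circ)\in M_k$ with $q^\circ/Q_{k,t}\in[\beta-2\eta,2]$ and $\mu^\circ\le\varepsilon_{k,t,r-1}q^\circ\le\eta\varepsilon q^\circ$. It satisfies
$$(\varepsilon q^\circ-\mu^\circ)/G\ge\beta-4\eta.$$

If $R_l<\kappa$ there is nothing to prove. Otherwise take any $q\in A_l$ with $q\le(R_l-\kappa)Q_{l,u_l}$, and consider this deviation:

- on slice $k$, choose $(q^\circ,\mu^\circ)$;
- on slices strictly between $k$ and $l$, opt out;
- on slice $l$, choose volume $q$ with $\mu\le2\eta G$;
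- on slices after $l$, choose the replacements.

The left side of (6) is then at most $\beta-\kappa+3s\eta\le\beta-4\eta$, so the deviation is feasible.

The replacements lose at most $s\le s\eta Q_{l,u_l}$ in value. By (2), the slices before $l$ contribute at most $2s\eta Q_{l,u_l}$ to the value of the best response. Optimality therefore gives
$$\tau_l(q-q_l)\le3s\eta\,Q_{l,u_l}.$$
Since $\tau_l\ge1/2$, we get $y_l\ge q/Q_{l,u_l}-6s\eta$. Taking the supremum over $q$ finishes the proof. $\square$

**Lemma 4.** *For every good pair, $\mathbb E_u[W/G]\le\beta\prod_{l>k}(1-a_l(A_l))+o(1)$.*

*Proof.* The quantity $R_l$ may depend on $u_l$, so we compare it with the exact greedy process
$$\hat R_s=\beta,\qquad \hat R_{l-1}=\hat R_l-\varphi_l(\hat R_l).$$
Here $\hat R_l\in[0,2]$ depends only on $u_{l+1},\dots,u_s$, so it is independent of $\varphi_l$. Applying Lemma 1 at each step gives
$$\mathbb E[\hat R_k]=\beta\prod_{l>k}(1-a_l(A_l))+O(\eta).$$

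Let $\Delta_l=\mathbb E|R_l-\hat R_l|$. We show $\Delta_l=o(1)$ by downward induction from $\Delta_s=0$. Put $\xi=\kappa+\sqrt{\Delta_l}$, which is at most $1$ for large $N$. By Markov's inequality, $|R_l-\hat R_l|\le\sqrt{\Delta_l}$ except with probability at most $\sqrt{\Delta_l}$. When this holds, Lemma 3 gives
$$|y_l-\varphi_l(\hat R_l)|\le\varphi_l(\hat R_l+\xi)-\varphi_l(\hat R_l-\xi)+\kappa.$$
The right side is nonnegative. By independence and Lemma 1, its expectation is at most $2\xi+O(\eta)$. The left side never exceeds $2$. Therefore
$$\Delta_{l-1}\le\Delta_l+4\sqrt{\Delta_l}+O(\eta)=o(1).$$
The lemma follows because $W/G\le R_k$ by (7). $\square$

*Proof of Theorem 1(b).* Let $H_l=\{q:(q,\mu)\in M_l,\ \mu\le\varepsilon_{l,T,L}\bar Q\}$ and $a_l=a_l(H_l)$. These depend only on the mechanism. We use them in two ways.

First, for every type with $k<l$, (3) gives $\varepsilon_{l,T,L}\bar Q\le\eta G$. So $H_l\subseteq A_l$, and $a_l(A_l)\ge a_l$.

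Second, every volume in the definition of $\beta_{k,t,r}$ lies in $H_k$ and is at most $Q_{k,t}/(1-\eta)$. Lemma 1 with $z=1/(1-\eta)$ gives $\mathbb E_{t,r}[\beta_{k,t,r}]\le a_k+O(\eta)$.

Pairs that are not good have $W/G\le2$ by (7). Lemmas 2 and 4 now give
$$\mathbb E_{t,r,u}[W/G]\le a_k\prod_{l>k}(1-a_l)+o(1).$$
By (4) and (1), welfare is at most $(\max_kw_k+o(1))\,\mathsf{OPT}$. The error is uniform over mechanisms and equilibria, so a sufficiently large $N$ proves the theorem. $\square$

## B Proof of Theorem 3

Fix $v$. Integrals are over impressions. We use Lyapunov's convexity theorem in the following form. On an atomless finite measure space, given finitely many integrable functions and a measurable $z$ with values in $[0,1]$, there is a measurable set $Z$ such that $\int_Zf=\int zf$ for each given function $f$.

**Welfare.** In the equilibrium for coin $e$, let $J_i^e$ and $C_i^e$ be bidder $i$'s value and payment after throttling. Let $\pi^e$ be the winning score on each impression, or $0$ if it is unsold. Every throttling factor is at least $1/4$, so the welfare satisfies
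$$W^e\ge\sum_i(J_i^e-C_i^e)+\frac14\int\pi^e. \tag{8}$$
Each term of the sum is nonnegative by the RoS constraint.

An even and an odd power of two differ by a factor of at least $2$. We can therefore partition the bidders into $I_0$ and $I_1$ so that $C_i^{1-e}\ge2C_i^e$ for all $i\in I_e$.

Fix $e$ and $i\in I_e$, and write $J=J_i^e$ and $C=C_i^e$. Let $X_i$ be the set that $i$ wins, before throttling, in the *other* equilibrium. Let $Y_i$ be its set in a fixed optimal allocation, and let $\mathsf{OPT}_i=\int_{Y_i}(v_i-c_i)$. Define
$$z_i=\tfrac23\mathbf 1_{X_i}+\tfrac13\mathbf 1_{Y_i},\qquad V=\int z_iv_i,\qquad K=\int z_i(c_i+\pi^e).$$
The value of $X_i$ is at least its winning bids, which are at least its cost and at least $C_i^{1-e}$. Hence
$$V\ge\tfrac43C,\qquad V-K\ge\tfrac13\mathsf{OPT}_i-\int z_i\pi^e. \tag{9}$$

We claim that $J-C\ge(V-K)/4$. We may assume $V>K$. Take a set $Z$ from Lyapunov's theorem for $z_i$ and the functions $v_i$ and $c_i+\pi^e$. It has positive measure. For any $P\in(K,V]$, bidder $i$ can win exactly $Z$ with bids totaling $P$: it bids $c_i+\pi^e$ plus a positive constant on $Z$, and zero elsewhere. This satisfies the RoS constraint, so $J\ge V\lfloor P\rfloor_e/P$.

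- If $K<C$, take $P=C$. Then $J-C\ge V-C\ge V/4\ge(V-K)/4$.
- If $K\ge C$, then $\lfloor P\rfloor_e\ge C$. So $J-C\ge(V-P)\lfloor P\rfloor_e/P\ge(V-P)/4$. Let $P$ decrease to $K$.

This proves the claim. Since $\sum_{i\in I_e}z_i\le1$, combining it with (8) and (9) gives $W^e\ge\frac1{12}\sum_{i\in I_e}\mathsf{OPT}_i$. Hence $(W^0+W^1)/2\ge\mathsf{OPT}/24$.

**Existence.** Let $n\ge2$ and $\pi_j^*=\max_ig_{i,j}^+$. The *owner* of auction $j$ is the lowest-indexed bidder with $v_{i,j}>0$ and $g_{i,j}=\pi_j^*$, if there is one. In an auction with an owner, every bidder $i$ bids $c_{i,j}+\pi_j^*$, and only the owner flags its bid. In other auctions, everyone bids zero. Owners win and pay their value, so the RoS constraints hold.

After any unilateral deviation, a winning bid of $i$ in auction $j$ is positive and at least $c_{i,j}+\pi_j^*\ge v_{i,j}$. By the tie-breaking rule, it equals $v_{i,j}$ only if $i$ owns $j$. So, up to a null set, a feasible deviation wins a subset of $i$'s own impressions at bids equal to its values. Its value after throttling is $\lfloor P\rfloor_e$ for some $P\le P_i$, which is no improvement. The profile is therefore an equilibrium for both values of $e$. $\square$
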